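# On Which Domains Can the Proximal Point Be Calculated from ε-Subgradients?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let \(C\) be the effective domain of a proper lower semicontinuous convex function on a real Hilbert space. Let \(h\) be a strongly convex, continuously differentiable kernel on an open convex set containing \(C\). We ask when a single algorithm, which knows \(C\) and \(h\) but sees \(f\) only through \(\varepsilon\)-subgradients, converges to
\[
x^*=(\nabla h+\lambda\partial f)^{-1}(\nabla h(x))
\]
for every lower semicontinuous convex \(f\) with domain \(C\). This happens if and only if \(C\) has a nonempty intrinsic core and the Banach space spanned by \(C-C\) has the Radon–Nikodým property. In that case an explicit method converges in norm, with no bound on the subgradients. Otherwise every randomized algorithm fails almost surely for some \(f\) and some choice of the \(\varepsilon\)-subgradients, even in the weak topology. We also calculate the resolvent of \(T_0+\partial\chi_C\) on any closed convex \(C\), for \(T_0\) single-valued, monotone, hemicontinuous and possibly unbounded.

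**Keywords:** proximal point, \(\varepsilon\)-subgradient, intrinsic core, Radon–Nikodým property

## 1. Introduction

Consider a real Hilbert space \(H\) and a maximal monotone operator \(T\) on \(H\). One step of the proximal point algorithm, and one step of its Bregman version, require respectively
\[
(P):\ \bar x=(I+T)^{-1}x,\qquad\qquad (Q):\ x^*=(\nabla h+\lambda\partial f)^{-1}(\nabla h(x)).
\]

Explicit methods for these problems are known under various hypotheses. We follow the account in [10]. Auslender took \(T=T_0+\partial\chi_C\) with \(T_0\) bounded on \(C\). Bruck [2] required an open domain. Alart took \(T=\partial f\) on \(\mathbb R^d\), with a compact domain having interior points and satisfying a uniform condition on its normals. Kabbadj [10] solved (Q) on closed domains of \(\mathbb R^d\), provided that the \(\varepsilon\)-subgradients chosen during the run stay bounded.

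The Hilbert space method of [1] also has a boundedness assumption, and the bundle methods of [3, 9] concern finite-valued functions. Radial methods [8, 14] need no Lipschitz constant, but start from an interior point.

All these hypotheses are sufficient conditions, and many domains in infinite dimension, such as Sobolev spaces, positive cones and boxes in \(L^2\), have no interior. We determine the exact hypothesis on the domain. We know of no earlier necessary condition.

The following data are fixed.

(i) \(C\subset H\) is nonempty and convex. The set \(\Gamma(C)\) of lower semicontinuous (lsc) convex functions \(f:H\to\mathbb R\cup\{+\infty\}\) with \(\operatorname{dom}f=C\) is nonempty. The set \(C\) need not be closed.

(ii) \(h\) is continuously differentiable on an open convex set \(S\supset C\), and for some \(\alpha>0\),
\[
D_h(y,z):=h(y)-h(z)-\langle\nabla h(z),y-z\rangle\ge\tfrac\alpha2\|y-z\|^2 .
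\]

(iii) \(x\in S\) and \(\lambda>0\).

We write \(\chi_C\) for the indicator function of \(C\), and \(\partial_\varepsilon f(y)\) for the set of \(v\) such that \(f\ge f(y)+\langle v,\cdot-y\rangle-\varepsilon\). This set is nonempty for \(y\in C\) and \(\varepsilon>0\).

An *oracle* for \(f\) assigns to each query \((y,\varepsilon)\in C\times(0,\infty)\) a vector of \(\partial_\varepsilon f(y)\). An *algorithm* is any rule which, from the fixed data and the previous answers, produces the next query \((y_n,\varepsilon_n)\) and an approximation \(x_n\in H\).

A *randomized algorithm* is a family of algorithms indexed by a probability space. Call an oracle *regular* if it is Borel and countably valued on each separable set. We only require that, against regular oracles, \(x_n\) and \(y_n\) be *random points*, that is, Borel random variables with separable range.

The intrinsic core of \(C\) is
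\[
\operatorname{icr}C=\{c\in C:\ \forall z\in C\ \exists t>0,\ c+t(c-z)\in C\}.
\]
Let \(X=\operatorname{span}(C-C)\). By Lemma 2.1, \(X\) has a complete norm, unique up to equivalence, for which the inclusion \(X\subset H\) is continuous. Our hypotheses are:

**(C1)** \(\operatorname{icr}C\neq\emptyset\).

**(C2)** The Banach space \(X\) has the Radon–Nikodým property.

**Theorem 1.1.** *Under (i)–(iii), the following are equivalent.*

*(a) \(C\) satisfies (C1) and (C2).*

*(b) There is a deterministic algorithm such that \(\|x_n-x^*\|\to0\) for every \(f\in\Gamma(C)\) and every oracle.*

*(c) There is a randomized algorithm, which also receives \(f(y_n)\) and the whole set \(\partial f(y_n)\), such that for every \(f\in\Gamma(C)\) and every regular oracle, \(x_n\) converges weakly to \(x^*\) with positive probability.*

The implication (b)⇒(c) is trivial. Section 3 proves (a)⇒(b), and Section 4 proves (c)⇒(a). Section 5 treats Auslender's problem without the bound on \(T_0\). For a different characterization of the Radon–Nikodým property by an infinite game, see Deville and Matheron [5].

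Throughout, \(\psi=\lambda^{-1}D_h(\cdot,x)\ge0\), and \(\Phi=f+\psi\) on \(C\), \(\Phi=+\infty\) elsewhere. If \(y_k\to y\) with \(\Phi(y_k)\) bounded above, then \(y\in C\) and \(\psi\) is continuous at \(y\). Hence \(\Phi\in\Gamma(C)\). Being strongly convex, \(\Phi\) has a unique minimizer. It is characterized by \(-\nabla\psi(x^*)\in\partial f(x^*)\), so it is the solution of (Q), and
\[
\Phi(y)-\Phi(x^*)\ge\lambda^{-1}D_h(y,x^*)\qquad(y\in C).\tag{1}
\]
We often use the fact that a function of \(\Gamma(C)\) is continuous on each segment of \(C\).

## 2. Study of the domain

Fix \(c\in C\), taken in \(\operatorname{icr}C\) when this set is nonempty. Fix a nonnegative strongly convex \(g\in\Gamma(C)\), for example \(\max(g_0,0)+\|\cdot\|^2\) with \(g_0\in\Gamma(C)\). The sets
\[
K=\{g\le g(c)+1\},\qquad B=K-K
\]
are convex and weakly compact. Let \(|\cdot|_X\) be the gauge of \(B\), and put \(|v|_Y=\max_{e\in B}\langle v,e\rangle\) for \(v\in H\). Let \(Y\) be the Banach space obtained from \((H,|\cdot|_Y)\) by taking the quotient by the kernel and completing.

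**Lemma 2.1.**

*(i) \(B\) spans \(X\), and \(|y-c|_X\le1+g(y)\) for \(y\in C\).*

*(ii) \((X,|\cdot|_X)\) is the dual of \(Y\), and \(Y\) is weakly compactly generated. On bounded subsets of \(X\), the weak-star topology is the weak topology of \(H\). Every complete norm on \(X\) making \(X\subset H\) continuous is equivalent to \(|\cdot|_X\).*

*(iii) If \(c\in\operatorname{icr}C\) and \(F\in\Gamma(C)\), there is \(r>0\) such that \(F\le F(c)+1\) on \(c+rB\).*

*Proof.* (i) For \(s=1/(1+g(y))\), convexity gives \(c+s(y-c)\in K\).

(ii) A linear form on \(H\) dominated by \(|\cdot|_Y\) is continuous, so it equals \(\langle\cdot,e\rangle\), and \(e\in B\) by separation. Thus \(B\) is the unit ball of \(Y^*\). The image of the unit ball of \(H\) is weakly compact in \(Y\) and has dense span. This density also identifies the two topologies. The last claim follows from the closed graph theorem.

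(iii) The cone generated by \(C-c\) is a linear space, hence equals \(X\). So the set \(\{e\in X:F(c\pm e)\le F(c)+1\}\) is absorbing in \(X\). It is also closed, convex and symmetric. By Baire's theorem it is a neighbourhood of \(0\). \(\square\)

We use two results from the geometry of Banach spaces.

**Theorem A** (Uhl, Stegall; see [16] and [6, Ch. VII]). *A dual \(Y^*\) has the Radon–Nikodým property if and only if every separable subspace of \(Y\) has a separable dual.*

**Theorem B** (Fabian [7]; see [4, Ch. VII]). *If \(Y\) is weakly compactly generated and \(Y^*\) has the Radon–Nikodým property, then \(Y^*\) has an equivalent dual norm \(N\) which is locally uniformly rotund. This means that \(2N(a)^2+2N(a_k)^2-N(a+a_k)^2\to0\) implies \(N(a_k-a)\to0\).*

**Remark 2.2.** Condition (C2) holds when \(X\) is reflexive. When \(H\) is separable, Theorem A shows that (C2) means that \(X\) is separable in its own norm. This gives the following examples.

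| Domain \(C\) | \(X\) | Conditions |
|---|---|---|
| any domain in \(\mathbb R^d\) | finite-dimensional | both hold |
| any domain with an interior point | \(H\) | both hold |
| \(W^{1,p}(0,1)\subset L^2\), \(1<p<\infty\) | \(W^{1,p}\) | both hold |
| \(\ell^1\), or its unit ball, in \(\ell^2\) | \(\ell^1\) | both hold |
| \(\{y\ge0,\ \sum y_k\le1\}\subset\ell^2\) | \(\ell^1\) | (C1) fails |
| the positive cone of \(\ell^2\) | \(\ell^2\) | (C1) fails |
| \(BV(0,1)\subset L^2\) | \(BV\) | (C2) fails |
| \(\{-1\le y\le1\}\subset L^2(0,1)\) | \(L^\infty\) | (C2) fails |
| the compact cube \(\prod_k[-1/k,1/k]\subset\ell^2\) | \(\cong\ell^\infty\) | (C2) fails |

## 3. Study of a first algorithm

Assume (C1) and (C2). Take an equivalent dual norm \(N\) on \(X\) such that, for \(a_k,a\in X\),
\[
\|a_k-a\|\to0\ \text{ and }\ N(a_k)\to N(a)\quad\Longrightarrow\quad|a_k-a|_X\to0.\tag{2}
\]
Extended by \(+\infty\), an equivalent dual norm is lsc on \(H\), because its balls are weakly compact. The norm of Theorem B satisfies (2), since then \(\liminf N(a+a_k)\ge2N(a)\). For \(\ell^1\), and for \(W^{1,p}\) with \(1<p<\infty\), the usual norms already satisfy it.

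Put \(\omega=g+N(\cdot-c)^2\in\Gamma(C)\) and, for \(w\in Y\),
\[
J(w)=\operatorname*{argmin}_{z\in C}\ \{\omega(z)-\langle w,z-c\rangle\}.
\]
The map \(J\) does not involve \(f\). It replaces the projection on \(C\).

---
**Algorithm \(\mathcal A(h)\)**

1. input: \(x_0=c\in\operatorname{icr}C\), \(w_0=0\), \(t_0=0\)
2. for \(n=0,1,2,\dots\) do
3. \(\quad\varepsilon_n=(2+t_n)^{-2}\), \(\ z_n=J(w_n)\), \(\ y_n=(1-\varepsilon_n)z_n+\varepsilon_nc\)
4. \(\quad\)receive \(v_n\in\partial_{\varepsilon_n}f(y_n)\) and set \(u_n=v_n+\nabla\psi(y_n)\)
5. \(\quad\)let \(\rho_n\) be the first \(\rho\) among \(1,\frac12,\frac14,\dots\) with \(\langle u_n,z_n-J(w_n-\rho u_n)\rangle\le\varepsilon_n\)
6. \(\quad w_{n+1}=w_n-\rho_nu_n\), \(\ t_{n+1}=t_n+\rho_n\), \(\ x_{n+1}=(t_nx_n+\rho_ny_n)/t_{n+1}\)
7. end for

---

The update of \(w_n\) is that of mirror descent and dual averaging [12, 13], and inequality (3) below is their usual estimate. The main task is to prove that the steps are not summable. Note that \(u_n\in\partial_{\varepsilon_n}\Phi(y_n)\). The next lemma shows that line 5 terminates.

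**Lemma 3.1.** *\(J\) is well defined, and \(|w_k-w|_Y\to0\) implies \(|J(w_k)-J(w)|_X\to0\).*

*Proof.* The function \(\omega-\langle w,\cdot-c\rangle\) is strongly convex. Its sublevel sets are bounded in \(c+X\), and weakly compact by Lemma 2.1(ii). So it has a unique minimizer \(z\).

Let \(w_k\to w\) and \(q_k=J(w_k)\). The inequality
\[
N(q_k-c)^2\le\omega(c)+|w_k|_Y|q_k-c|_X
\]
shows that \(q_k-c\) is bounded in \(X\). Hence \((q_k)\) is a minimizing sequence for the problem defining \(J(w)\), and strong convexity gives \(\|q_k-z\|\to0\).

It follows that \(\langle w,q_k-c\rangle\to\langle w,z-c\rangle\), so \(\omega(q_k)\to\omega(z)\). Both terms of \(\omega\) are lsc, so each converges separately. Now apply (2). \(\square\)

**Proposition 3.2.** *For every \(f\in\Gamma(C)\) and every choice of the \(v_n\), we have \(\sum\rho_n\varepsilon_n\le1\) and \(\sum\rho_n=+\infty\).*

*Proof.* As \(\rho_n\le1\), we have \(\rho_n\varepsilon_n\le\int_{t_n}^{t_{n+1}}(1+t)^{-2}dt\). This proves the first claim.

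For \(z\in C\) let \(E_n(z)=\omega(z)-\omega(z_n)-\langle w_n,z-z_n\rangle\ge0\). Expanding and using line 5,
\[
E_{n+1}(z)-E_n(z)=-E_n(z_{n+1})+\rho_n\langle u_n,z-z_{n+1}\rangle\le\rho_n\langle u_n,z-z_n\rangle+\rho_n\varepsilon_n .
\]
Since \(E_0(z)\le\omega(z)\), summation gives
\[
\sum_{k<n}\rho_k\langle u_k,z_k-z\rangle\le\omega(z)+1\qquad(z\in C).\tag{3}
\]

Let \(\Delta=\Phi(c)-\Phi(x^*)\), and take \(r\) from Lemma 2.1(iii) for \(\Phi\). For \(e\in B\),
\[
\langle u_k,c+re-y_k\rangle\le\Phi(c+re)-\Phi(y_k)+\varepsilon_k\le\Delta+2 .
\]
We have \(y_k-c=(1-\varepsilon_k)(z_k-c)\). Maximizing over \(e\) and dividing by \(1-\varepsilon_k\in[\frac12,1]\), we get
\[
r|u_k|_Y\le2(\Delta+2)+\langle u_k,z_k-c\rangle.\tag{4}
\]

Suppose that \(\sum\rho_n<\infty\). Then \(\varepsilon_n\) decreases to some \(\varepsilon>0\). By (4), and (3) with \(z=c\), we have \(\sum\rho_k|u_k|_Y<\infty\). So \(w_n\) converges in \(Y\) to some \(w\). By Lemma 3.1,
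\[
|z_n-J(w)|_X\to0,\qquad|y_n-y|_X\to0,\qquad\text{where }y=(1-\varepsilon)J(w)+\varepsilon c .
\]

By convexity, \(\Phi\) is bounded above by some \(M\) on \(y+\varepsilon rB\). For large \(n\) this set contains \(y_n+\frac12\varepsilon rB\), so
\[
\tfrac12\varepsilon r|u_n|_Y\le M-\Phi(x^*)+1 .
\]
Thus \(|u_n|_Y\) is bounded. Since \(\rho_n\to0\), the step \(2\rho_n\) is rejected in line 5 for large \(n\). Therefore
\[
\varepsilon<|u_n|_Y\,|z_n-J(w_n-2\rho_nu_n)|_X .
\]
The right side tends to \(0\) by Lemma 3.1, a contradiction. \(\square\)

**Theorem 3.3.** *Assume (C1) and (C2). For every \(f\in\Gamma(C)\) and every choice of the \(v_n\), the sequence generated by \(\mathcal A(h)\) converges in norm to \(x^*\). More precisely, \(t_n\to\infty\) and, for \(n\ge1\),*
\[
\frac{\alpha}{2\lambda}\|x_n-x^*\|^2\le\Phi(x_n)-\Phi(x^*)\le\frac{\omega(x^*)+2\Delta+3}{t_n},\tag{5}
\]
*where \(\Delta=\Phi(c)-\Phi(x^*)\).*

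*Proof.* Let \(q=(1-\varepsilon_k)x^*+\varepsilon_kc\). Then \(\Phi(q)\le\Phi(x^*)+\varepsilon_k\Delta\), so
\[
(1-\varepsilon_k)\langle u_k,z_k-x^*\rangle=\langle u_k,y_k-q\rangle\ge\Phi(y_k)-\Phi(x^*)-\varepsilon_k(\Delta+1).
\]
Hence
\[
\Phi(y_k)-\Phi(x^*)\le\langle u_k,z_k-x^*\rangle+2\varepsilon_k(\Delta+1).
\]
Multiply by \(\rho_k\), sum, and use (3) with \(z=x^*\). Since \(x_n=t_n^{-1}\sum_{k<n}\rho_ky_k\), convexity gives the second inequality of (5). The first follows from (1). Proposition 3.2 gives \(t_n\to\infty\). \(\square\)

**Remark 3.4.** Suppose that \(C\) is closed, and is finite-dimensional or has an interior point. We may take \(\omega=\chi_C+\frac12\|\cdot-c\|^2\). For \(w\in H\), the point \(J(w)\) is then the projection of \(c+w\) on \(C\).

**Remark 3.5.** Proposition 3.2 and the second inequality of (5) only use that \(\Phi\in\Gamma(C)\) has a minimizer. Take \(H=\mathbb R^d\), with \(h\) only strictly convex and (Q) solvable, as in [10]. Then (1) gives \(D_h(x_n,x^*)\to0\). The convex function \(D_h(\cdot,x^*)\) vanishes at \(x^*\) and has a positive minimum on each small sphere around it, so \(x_n\to x^*\). Thus \(\mathcal A(h)\) needs neither the closed domain nor the bounded subgradients assumed in [10].

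## 4. Study of the converse

We now assume that (C1) or (C2) fails. Replacing \(g\) by \(g+\psi\), we may suppose that \(g\ge\psi\). In this section algorithms also receive \(f(y_n)\) and \(\partial f(y_n)\).

**Lemma 4.1.** *For each \(L>0\) there is \(\kappa>0\) with the following property. Suppose that random points \(\xi_n\) of \(C\) and numbers \(\delta_n\in(0,1)\) are presented successively for \(n\ge1\), each possibly depending on our earlier choices. Then we can choose, at stage \(n\), a nonrandom continuous affine function \(l_n\) so that:*

*(i) \(l_n\le\kappa(1+g)\);*

*(ii) \(\mathbb P(|l_n(\xi_n)|>\delta_n)\le\delta_n\);*

*(iii) some \(y^*\in K\) satisfies \(l_n(y^*)\le-L\) for all \(n\).*

*Proof.* At stage \(n\) write \(\xi,\delta\) for \(\xi_n,\delta_n\). Choose \(R>0\) with \(\mathbb P(g(\xi)>R)\le\delta/2\).

*Case 1: (C1) fails.* The barycentre \(b=\mathbb E[\xi\mid g(\xi)\le R]\) satisfies \(g(b)\le R\). As \(b\notin\operatorname{icr}C\), there is \(z\in C\) with \(b+t(b-z)\notin C\) for all \(t>0\).

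For any \(M>0\), the segment from \((b,-1)\) to \((2b-z,M)\) misses the epigraph of \(g\). Separate these two sets strictly. The hyperplane is not vertical, since it separates \((b,-1)\) from \((b,g(b))\). We obtain a continuous affine \(m\le g\) with \(m(b)>-1\) and \(m(2b-z)>M\). Consequently
\[
m(z)\le2R-M,\qquad\mathbb E\big[\,|m(\xi)|\ \big|\ g(\xi)\le R\big]\le2R+1,
\]
the second inequality because \(|m|=2m^+-m\).

Put \(l_n=\tau m\) with \(\tau=\delta^2/(4R+2)\). Then \(l_n\le g\), and Markov's inequality gives (ii), whatever \(M\) is.

With \(s=1/(1+g(z))\), the point \(q_n=c+s(z-c)\) belongs to \(K\), and \(l_n(q_n)\le g(c)+s\tau(2R-M)\). Choose \(M\) so large that
\[
l_n(q_n)\le-2^n(L+g(c)+1).
\]
Since \(l_n\le g(c)+1\) on \(K\), the point \(y^*=\sum_{k\ge1}2^{-k}q_k\in K\) satisfies (iii).

*Case 2: (C1) holds and (C2) fails.* Take \(r>0\) with \(c+rB\subset K\). By Theorem A and the density of \(H\) in \(Y\), there is a closed separable subspace \(H_0\subset H\) such that \((H_0,|\cdot|_Y)\) has a nonseparable dual. Let \(\Pi\) be the orthogonal projection on \(H_0\), and let \(B_0=\Pi B\). As in Lemma 2.1, that dual is the space \(X_0=\operatorname{span}B_0\) with unit ball \(B_0\).

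We use a condensation argument, as in Stegall [16]. For some \(\theta>0\), the set \(B_0\) contains an uncountable set \(Z\) whose points are at mutual \(X_0\)-distances greater than \(3\theta\). The weak topology of \(B_0\) has a countable base. After deleting countably many points, we may suppose that every weakly open set meeting \(Z\) meets it in an uncountable set.

We construct decreasing weakly open sets \(U_n\subset H_0\) meeting \(Z\), starting with \(U_0=H_0\). Let \(\mu\) be the law of \(\Pi(\xi-c)\mathbf 1_{\{g(\xi)\le R\}}\). It is carried by \((1+R)B_0\). Hence
\[
A\varphi=\int\varphi(e)\,e\,d\mu(e)
\]
defines a bounded operator from \(L^2(\mu)\) to \(X_0\), the integral being taken in \(H_0\).

The space \(L^2(\mu)\) is separable, so the range of \(A\) is separable in \(X_0\). Only countably many points of \(Z\) are therefore within \(X_0\)-distance \(\theta\) of this range. Choose \(z\in Z\cap U_{n-1}\) which is not one of them.

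For any \(M>0\), the set \(\{A\varphi:|\varphi|\le M\}+\theta B_0\) is convex and weakly compact in \(H_0\), and does not contain \(z\). Separation gives \(p_n\in H_0\) with
\[
M\int|\langle p_n,e\rangle|\,d\mu(e)+\theta|p_n|_Y<\langle p_n,z\rangle=1 .
\]
Put
\[
l_n=-\frac{2L}{r}\langle p_n,\cdot-c\rangle,\qquad U_n=U_{n-1}\cap\{\langle p_n,\cdot\rangle>\tfrac12\}.
\]
The set \(U_n\) contains \(z\). Lemma 2.1(i) gives (i) with \(\kappa=2L/(r\theta)\). Markov's inequality gives (ii) if \(M\) is large.

Finally, the sets \(\{e\in B:\langle p_k,e\rangle\ge\frac12\text{ for }k\le n\}\) are nonempty, weakly compact and decreasing. If \(e\) is a common point, then \(y^*=c+re\) satisfies (iii). \(\square\)

The next construction uses a maximum of affine functions with decreasing offsets, a device of Nemirovski and Yudin [12].

**Proposition 4.2.** *For every randomized algorithm there are a coercive \(f\in\Gamma(C)\), a regular oracle for \(f\) and a point \(y^*\in C\) such that \(f(y^*)+\psi(y^*)\le-2\), while almost surely \(f(y_m)>0\) at every query point \(y_m\).*

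*Proof.* Let \(L=g(c)+4\). With functions \(l_k\) from Lemma 4.1, to be specified below, put
\[
a_0=g-g(c)-L,\qquad a_k=l_k+2^{-k}\quad(k\ge1),
\]
\[
f_n=\max_{0\le k\le n}a_k,\qquad f=f_\infty=\sup_{k\ge0}a_k .
\]
By Lemma 4.1(i), the functions \(f_n\) and \(f\) belong to \(\Gamma(C)\). They are coercive since they dominate \(a_0\). By Lemma 4.1(iii), \(f(y^*)\le1-L\). Also \(\psi(y^*)\le g(y^*)\le g(c)+1\). So \(f(y^*)+\psi(y^*)\le-2\).

*The oracles.* Fix a regular oracle for \(g\). For instance, well-order the continuous affine minorants of \(g\) and return the slope of the first one exceeding \(g(y)-\varepsilon\) at \(y\). This is regular: the strict hypographs of the minorants are open, and on a separable set only countably many of them contain a point missed by their predecessors.

For \(n\le\infty\), define a regular oracle \(O_n\) for \(f_n\) as follows. Take the least \(k\le n\) with \(a_k(y)=f_n(y)\). Return \(\nabla a_k\) if \(k\ge1\), and the answer for \(g\) if \(k=0\). If there is no such \(k\), then \(n=\infty\), and we return \(\nabla a_k\) for the least \(k\ge1\) with \(a_k(y)>f(y)-\varepsilon\).

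*The choice of \(l_n\).* Let \(y_1^{(n)},y_2^{(n)},\dots\) be the query points of the algorithm run against \(O_n\), all runs using the same random seed. Once \(l_1,\dots,l_{n-1}\) are known, apply Lemma 4.1 with \(\delta_n=2^{-n}/(4n)\) and \(\xi_n=y_i^{(n-1)}\), where \(i\) is an independent uniform index in \(\{1,\dots,n\}\). Then
\[
|l_n(y_m^{(n-1)})|\le2^{-n}/4\quad\text{for all }m\le n\tag{6}
\]
with probability at least \(1-2^{-n}\). By the Borel–Cantelli lemma, (6) holds almost surely for all large \(n\). Fix a seed for which this is true.

*Comparison of the runs.* We show by induction on \(m\) that the first \(m\) queries and answers are the same in all runs with \(n\) large enough, including \(n=\infty\).

If this holds for \(m-1\), then the \(m\)-th query \((y,\varepsilon)\) is the same in these runs. By (6), there is \(p\ge1\) with \(|l_k(y)|\le2^{-k}/4\) for all \(k\ge p\). Hence
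\[
a_p(y)\ge\tfrac34\,2^{-p}>\tfrac58\,2^{-p}\ge\sup_{k>p}a_k(y).\tag{7}
\]
So \(f_n(y)\) and the vector returned by \(O_n\) do not depend on \(n\in[p,\infty]\).

The function \(\sup_{k>p}a_k\) is convex and finite on \(C\). By (7), it stays below \(a_p\) on an initial piece of each segment \([y,z]\subset C\). All the \(f_n\) with \(p\le n\le\infty\) agree on that piece. They have the same directional derivatives at \(y\), hence the same subdifferential.

This completes the induction, and (7) gives \(f(y)>0\). \(\square\)

**Theorem 4.3.** *Suppose that (C1) or (C2) fails. For every randomized algorithm, even one receiving values and whole subdifferentials, there are a function of \(\Gamma(C)\) and a regular oracle for which, almost surely, \(x_n\) does not converge weakly to the solution of (Q).*

*Proof.* If \(\psi\) attains its minimum on \(C\), add a first query at that unique minimizer. Take \(f\) and \(y^*\) from Proposition 4.2.

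For \(s\in(-1,0)\), let \(f^s=\max(f,s)\in\Gamma(C)\). Its oracle answers like that of \(f\) on the open set \(\{f>s\}\), and returns \(0\) elsewhere. Almost surely all queries lie in \(\{f>0\}\), so the run is the same for \(f\) and for every \(f^s\).

Let \(x^s\) minimize \(f^s+\psi\). We claim that \(f(x^s)=s\).

If \(f(x^s)>s\), then \(f^s=f\) near \(x^s\), and
\[
(f+\psi)(x^s)>-1>(f+\psi)(y^*).
\]
A short move towards \(y^*\) decreases \(f^s+\psi\), which is impossible.

If \(f(x^s)<s\), then \(f^s=s\) on an initial piece of each segment of \(C\) starting at \(x^s\). So \(x^s\) minimizes \(\psi\) on \(C\). It is then the first query point, and \(f(x^s)>0\), a contradiction.

The points \(x^s\) are therefore distinct, and the events "\(x_n\) converges weakly to \(x^s\)" are disjoint. They are measurable because the \(x_n\) have separable ranges. Only countably many of them have positive probability. For any other \(s\), the function \(f^s\) has the required property. \(\square\)

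This completes the proof of Theorem 1.1. The same conditions govern convex minimization itself.

**Corollary 4.4.** *There is an algorithm with \(f(x_n)\to\min f\) for every coercive \(f\in\Gamma(C)\) and every oracle if and only if (C1) and (C2) hold.*

*Proof.* If they hold, run \(\mathcal A(h)\) with \(\psi=0\), as Remark 3.5 allows. If one fails, add to the queries every output \(x_n\) that lies in \(C\). Proposition 4.2 gives \(f\) with \(f(x_n)>0\) for all \(n\) and \(\min f\le-2\). \(\square\)

## 5. Study of a second algorithm

We return to Auslender's case \(T=T_0+\partial\chi_C\), where \(C\) is any nonempty closed convex set. We assume that \(T_0:C\to H\) is single-valued, monotone and hemicontinuous, that is, weakly continuous on segments. Then \(T\) is maximal monotone [15], and (P) has a unique solution \(\bar x\) [11]. It is the point of \(C\) satisfying
\[
\langle T_0\bar x+\bar x-x,\,y-\bar x\rangle\ge0\qquad(y\in C).\tag{8}
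\]
Unlike a general subdifferential, \(T_0\) has a value at every point of \(C\). This turns out to remove the obstruction of Section 4.

---
**Algorithm \(\mathcal B\)**

1. input: \(x_0\in C\), \(D_0=\emptyset\)
2. for \(n=1,2,\dots\) do
3. \(\quad D_n=\{\frac12(a+b):a,b\in D_{n-1}\cup\{x_{n-1}\}\}\)
4. \(\quad G_n(z)=\max_{y\in D_n}\langle T_0y+z-x,\,z-y\rangle\)
5. \(\quad x_n=\operatorname{argmin}_{z\in C}G_n(z)\)
6. end for

---

Each \(D_n\) is finite and \(G_n-\|\cdot\|^2\) is convex, so \(x_n\) is well defined. The quadratic functions in line 4 come from Minty's extension argument [11]. The sets \(D_n\) grow quickly, so the algorithm establishes solvability and is not meant for practical use.

**Lemma 5.1.** *Let \(C'\) be closed and convex, \(A:C'\to H\) monotone and hemicontinuous, \(D\) dense in \(C'\), and \(p\in C'\). Then \(\sup_{y\in D}\langle Ay,p-y\rangle\ge0\).*

*Proof.* The function \(\varphi(y)=\langle Ay,p-y\rangle\) is continuous on segments. Suppose that \(\varphi\le-\gamma<0\) on \(D\). Let \(F\) be the closure of \(\{\varphi>-\gamma\}\), which contains \(p\). By Baire's theorem there are \(k\) and an open set \(V\) meeting \(F\) such that \(\{y\in F\cap V:\|Ay\|\le k\}\) is dense in \(F\cap V\).

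Taking weak cluster points, we find for each \(y\in F\cap V\) a vector \(a(y)\) with
\[
\|a(y)\|\le k,\qquad\langle a(y)-Aq,\,y-q\rangle\ge0\quad(q\in C').\tag{9}
\]
Letting \(q\) tend to \(y\) along \([y,p]\) gives \(\langle a(y),p-y\rangle\le\varphi(y)\).

Choose \(q\in C'\cap V\) with \(\varphi(q)>-\gamma\), and \(t\in(0,1)\) with \(z=q+t(p-q)\in V\). Choose \(\beta\) with \(-\gamma<\beta<(1-t)\varphi(q)\). By monotonicity, \(\varphi(z)\ge(1-t)\varphi(q)>\beta\).

Take \(d_j\in D\) tending to \(z\). Each segment \([z,d_j]\) contains a point \(y_j\) with \(\varphi(y_j)=\beta\). Then \(y_j\to z\), and \(y_j\in F\cap V\) for large \(j\). A weak cluster point \(a\) of \(a(y_j)\) satisfies \(\langle a,p-z\rangle\le\beta\). By (9) it also satisfies \(\langle a-Aq,z-q\rangle\ge0\), so
\[
\langle a,p-z\rangle=(1-t)\langle a,p-q\rangle\ge(1-t)\varphi(q)>\beta .
\]
This is a contradiction. \(\square\)

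**Theorem 5.2.** *Let \(C\) be nonempty, closed and convex, and let \(T_0:C\to H\) be monotone and hemicontinuous. The sequence generated by \(\mathcal B\) satisfies*
\[
\|x_n-\bar x\|^2\le-G_n(x_n)\longrightarrow0 .
\]

*Proof.* Monotonicity and (8) give \(G_n(\bar x)\le0\). Strong convexity gives
\[
G_n(z)\ge G_n(x_n)+\|z-x_n\|^2\qquad(z\in C),
\]
and \(z=\bar x\) yields the estimate.

The sets \(D_n\) increase, so \(G_n(x_n)\) increases to a limit \(-\gamma\le0\). For \(m>n\),
\[
\|x_m-x_n\|^2\le G_m(x_m)-G_n(x_n).
\]
Hence \(x_n\) converges to a point \(p\).

The set \(D=\bigcup D_n\) contains all the \(x_n\) and is closed under midpoints. Its closure \(C'\) is therefore convex and contains \(p\). Passing to the limit in line 4 gives \(\langle T_0y+p-x,p-y\rangle\le-\gamma\) for all \(y\in D\). Lemma 5.1 with \(A=T_0+p-x\) shows that \(\gamma=0\). \(\square\)

## 6. Conclusion

For a strongly convex, continuously differentiable kernel on any real Hilbert space, (C1) and (C2) are exactly the conditions under which one \(\varepsilon\)-subgradient algorithm solves (Q) for all lsc convex functions with domain \(C\).

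(i) When they hold, \(\mathcal A(h)\) converges in norm. It needs no function values, no bound on the subgradients, and no compactness or closedness of \(C\).

(ii) When one fails, randomization and the full subdifferential do not help. This occurs on \(BV\), on the positive cone of \(\ell^2\), and even on the compact Hilbert cube. The obstruction concerns an unknown \(f\); it does not prevent calculating the proximal point of a particular functional from its formula.

(iii) In Auslender's problem with \(T_0\) single-valued and hemicontinuous, \(\mathcal B\) converges on every closed convex set without a bound on \(T_0\).

Both error estimates depend on quantities produced during the run. No rate in the number of oracle calls is claimed.

## References

[1] Ya. I. Alber, A. N. Iusem, M. V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Math. Program.* 81 (1998), 23–35.

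[2] R. E. Bruck, The iterative solution of the equation \(y\in x+Tx\) for a monotone operator \(T\) in Hilbert space, *Bull. Amer. Math. Soc.* 79 (1973), 1258–1261.

[3] R. Correa, C. Lemaréchal, Convergence of some algorithms for convex minimization, *Math. Program.* 62 (1993), 261–275.

[4] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[5] R. Deville, É. Matheron, Infinite games, Banach space geometry and the eikonal equation, *Proc. London Math. Soc.* 95 (2007), 49–68.

[6] J. Diestel, J. J. Uhl, *Vector Measures*, Amer. Math. Soc., 1977.

[7] M. Fabian, Each weakly countably determined Asplund space admits a Fréchet differentiable norm, *Bull. Austral. Math. Soc.* 36 (1987), 367–374.

[8] B. Grimmer, Radial subgradient method, *SIAM J. Optim.* 28 (2018), 459–469.

[9] W. Hare, C. Planiden, Computing proximal points of convex functions with inexact subgradients, arXiv:1611.00724.

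[10] S. Kabbadj, *Algorithms for the calculating the proximal point*, Hikari Ltd., 2019.

[11] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.

[12] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] Yu. Nesterov, Primal-dual subgradient methods for convex problems, *Math. Program.* 120 (2009), 221–259.

[14] J. Renegar, "Efficient" subgradient methods for general convex optimization, *SIAM J. Optim.* 26 (2016), 2649–2676.

[15] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970), 75–88.

[16] C. Stegall, The Radon–Nikodym property in conjugate Banach spaces, *Trans. Amer. Math. Soc.* 206 (1975), 213–223.
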